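# Tuning-Free Minimax Regret for a Horde of Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the gang of bandits (GOB) model, $n$ linear contextual bandits in dimension $d$ share information through a graph. Vaswani, Schmidt and Lakshmanan gave a scalable algorithm for this model with regret $\tilde O(dn\sqrt T)$. The optimal rate is smaller and depends on how smoothly preferences vary over the graph. Known ways of reaching it must be told the smoothness, and generic model selection loses a polynomial factor. We show that this loss is avoidable. When users and item sets are chosen obliviously, one algorithm with no smoothness parameter has regret $\tilde O(d\sqrt{mT})$, where $m\le n$ is an effective number of users determined by the graph and the true preferences. A matching lower bound holds for every graph and every smoothness level. The algorithm can also choose among candidate graphs, and it accesses them only through sparse linear systems. Against an adaptive adversary it retains the $\tilde O(dn\sqrt T)$ guarantee, and we prove that there no algorithm can be optimal at all smoothness levels.

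## 1 Introduction

Suppose a new recommender system has a social network of its users but no ratings. If friends have nearly the same tastes, their feedback should be pooled. If friendship says little about taste, each user should be learned separately. The GOB model [2] interpolates between these extremes with a Laplacian penalty, but the right strength of the penalty is unknown at launch.

Vaswani, Schmidt and Lakshmanan [1] view the penalty as a Gaussian Markov random field (GMRF) prior and use this to scale the model to large graphs. Their main result, Theorem 2, bounds the regret of Thompson sampling by

$$\tilde O\left(\frac{dn\sqrt T}{\sqrt\lambda}\sqrt{\log\Big(\frac{3\operatorname{Tr}(L_0^{-1})}{n}+\frac{\operatorname{Tr}(L_0^{-1})\,T}{\lambda dn^2\sigma^2}\Big)}\right),$$

under three technical conditions on the penalty $\lambda$ and the number of items. Here $\sigma$ is the noise level and $L_0$ is the identity plus the normalized Laplacian. The graph barely affects this bound, since $\operatorname{Tr}(L_0^{-1})/n\in[1/3,1]$. A large $\lambda$ does not help either: in the proof, $\lambda^{-1/2}$ stands for $[\lambda\log(1+1/(\lambda\sigma^2))]^{-1/2}\ge\sigma$. The experiments in [1] suggest something stronger, namely that a good graph helps and a bad one does no harm.

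In this paper we prove an optimal form of that statement. Writing $m$ for the effective number of users, the regret rates for large item sets compare as follows, up to logarithms.

| Method | Must know the smoothness | Regret |
|---|---|---|
| Thompson sampling [1] | no | $dn\sqrt T$ |
| Reduction to regression [7], tuned | yes | $d\sqrt{mT}$ |
| The same, untuned or with model selection [8, 9] | no | $dm\sqrt T$ |
| **This paper** | **no** | $d\sqrt{mT}$ |

The last row is for oblivious sequences. Our algorithm rests on the fact that detecting an inadequate model takes far less exploration than fitting a better one. We give the algorithm in Section 4. Section 5 shows that its rate is optimal and that obliviousness is needed.

## 2 Related Work

**Graph-Based Bandits:** The confidence-bound methods of [2, 3] and the kernel methods of [4] are calibrated with a bound on the graph norm of the preferences. The regret in [4] is linear in an effective dimension. Sessa et al. [5] consider unknown task similarity on a complete graph, with their own confidence-based bound as the benchmark. When the smoothness is known, the rate $d\sqrt{mT}$ follows by combining online regression with the reductions of Foster and Rakhlin [6] and Foster et al. [7]. Our contribution is to reach this rate without that knowledge.

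Other recent work optimizes linear bandit rates with the model given. Gopalan [10] treats randomized sampling on a fixed action set, and Jin [11] treats adaptively chosen finite action sets.

**Model Selection:** Adapting to an unknown model has a polynomial cost for continuum-armed bandits [12], for linear bandits with many arms [13], for general policy classes [14], and for smooth contextual bandits under a margin condition [15]. The closest positive result is due to Foster, Krishnamurthy and Luo [16]. For nested linear models with true dimension $d_\star$ and a fixed number of actions, they obtain $\tilde O(T^{2/3}d_\star^{1/3})$ and $\tilde O(T^{3/4}+\sqrt{d_\star T})$, assuming i.i.d. contexts with well-conditioned covariance.

We borrow from [16], which builds on [17], the idea of testing a model with fewer samples than are needed to fit it. Our schedule of occasional deeper exploration follows the replay phases used in non-stationary bandits [18]. Splitting the data to restore independence goes back to Auer [19]. The new ingredient is a sequential test that has the required power on arbitrary oblivious designs and tolerates the bias of a smoothness prior.

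## 3 Gang of Bandits with an Unknown Prior

We write $\|v\|_A^2=v^\top Av$, and $C$ denotes a universal constant that may change between uses.

### 3.1 Framework

User $i$ has an unknown preference vector $w_i^*\in\mathbb R^d$, and $w^*\in\mathbb R^{dn}$ stacks these vectors. The horizon is $T\ge2$. In round $t$, a user $i_t$ arrives with a set $\mathcal C_t\subset\mathbb R^d$ of at most $K$ items. The learner recommends $x_t\in\mathcal C_t$ and observes a rating $r_t$. The regret is

$$R(T)=\sum_{t=1}^T\Delta_t(x_t),\qquad \Delta_t(x)=\max_{x'\in\mathcal C_t}\langle w_{i_t}^*,x'-x\rangle .$$

We put $\kappa=\min\{K,d\}$.

**Assumption 1.** Items and preference vectors have Euclidean norm at most 1, and ratings lie in $[-1,1]$.

**Assumption 2.** Given everything that precedes it, $r_t$ has mean $\langle w_{i_t}^*,x_t\rangle$.

**Assumption 3 (obliviousness).** The users, the item sets and the rating distribution of each item in each round are fixed in advance. Ratings are drawn independently from these distributions.

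Assumptions 1 and 2 are implied by those of [1]. Assumption 3 is additional, and we say when it is used. By conditioning, it covers users and item sets drawn at random independently of the learner. We make no smoothness assumption.

### 3.2 GMRF Priors and Their Complexity

A positive definite $n\times n$ matrix $M$ defines a GMRF prior with precision $M\otimes I_d$. Let $N$ be the diagonal matrix that counts each user's visits. For a finite family $\mathcal M$ of such priors, define

$$\Gamma(M)=d\log\det\big(I_n+M^{-1}N/d\big),\qquad D^*=\min_{M\in\mathcal M}\Big\{\Gamma(M)+\|w^*\|^2_{M\otimes I_d}\Big\}.$$

The first term measures the size of a prior, and the second measures how poorly it fits.

For a simple graph $G$ with combinatorial Laplacian $L$, put

$$\mathcal E(w)=\sum_{\{i,i'\}\in G}\|w_i-w_{i'}\|^2,\qquad M_\lambda=\lambda L+I_n/n .$$

The *default family* consists of the $O(\log(nT))$ matrices $M_\lambda$ with $\lambda$ a power of two in $[n^{-2},2n^2T]$.

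### 3.3 The Effective Number of Users

For a set $S$ of users, let $v(\lambda,S)$ be the largest conditional variance of a coordinate of $\mathcal N(0,M_\lambda^{-1})$ given the coordinates in $S$. Appendix B shows that the default family satisfies, for all $\lambda\ge0$ and all $S$,

$$D^*\le d|S|\log(1+nT)+T\,v(\lambda,S)+2\lambda\,\mathcal E(w^*)+5. \tag{1}$$

Fix a smoothness level $B>0$. For $1\le m\le n$, let $\lambda_m=dm/B$, and let $S_m$ be a set of $m$ users maximizing the principal minor of $M_{\lambda_m}^{-1}$. The *effective number of users* is

$$m(B)=\min\{m:\ v(\lambda_m,S_m)\le dm/T\}.$$

It is at most $n$, since $v(\lambda_n,S_n)=0$. Informally, knowing $m(B)$ users determines all the others as accurately as $T$ rounds allow. By (1),

$$\mathcal E(w^*)\le B\quad\Longrightarrow\quad D^*\le C\,d\,m(B)\log(nT). \tag{2}$$

The algorithm never uses $B$ or $m(B)$.

## 4 A Tuning-Free Bandit Algorithm

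The algorithm takes $\mathcal M$, $T$, $\kappa$ and a confidence level $\delta\in(0,1)$. Set

$$\iota=\log\frac{6T^2|\mathcal M|}{\delta},\qquad \bar k=\lceil\log_4T\rceil,\qquad D_k=4^k(\kappa+\iota),\qquad \epsilon_k=\sqrt{\frac{D_k}{\kappa T}}\quad(0\le k\le\bar k).$$

It runs in phases $j=0,1,\dots$, and $D_j$ is its current guess for $D^*$. Each round is randomly designated for *training* or for *testing*. Training ratings update a predictor called the incumbent. Test ratings are used only to decide when the phase ends.

### 4.1 The Incumbent and the Exploration Levels

The incumbent aggregates online Newton predictors [20]. For each $M\in\mathcal M$ it keeps a vector $v_M\in\mathbb R^{dn}$, initially $0$, and a matrix $V_M$, initially $M\otimes I_d$. In round $t$, let $\bar v_M$ be the projection of $v_M$, in the $V_M$-norm, onto the set of vectors whose $i_t$-th block has norm at most 1.

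The estimate $\hat w_t\in\mathbb R^d$ is the weighted average of the $i_t$-th blocks of the $\bar v_M$. The weight of $M$ is proportional to $e^{-\mathrm{loss}(M)/8}$, where $\mathrm{loss}(M)$ is the sum of $(r-\langle\bar v_M,\phi\rangle)^2$ over past training rounds. A training round with $\phi=e_{i_t}\otimes x_t$ performs

$$V_M\leftarrow V_M+\phi\phi^\top,\qquad v_M\leftarrow\bar v_M+(r_t-\langle\bar v_M,\phi\rangle)\,V_M^{-1}\phi .$$

Test rounds leave the incumbent unchanged.

Exploration at level $k$ uses the log-determinant barrier of [7]. The distribution $\pi_{k,t}$ on $\mathcal C_t$ maximizes

$$\mathbb E_{x\sim\pi}\langle\hat w_t,x\rangle+\epsilon_k\log\det\mathbb E_{x\sim\pi}[xx^\top],$$

with the determinant taken on the span of $\mathcal C_t$. In phase $j$, level $k$ is used with probability

$$q_k=2^{j-k-1}\quad(j\le k<\bar k),\qquad q_{\bar k}=2^{j-\bar k}.$$

### 4.2 The Challengers

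For every level $k\ge j$ and every $M\in\mathcal M$, a *challenger* tries to predict better than the incumbent. At the start of each phase it sets $U=M\otimes I_d$, $\beta=0$ and its score $Z=0$. A round of phase $j$ proceeds as follows.

1. Compute $\hat w_t$, and draw a candidate $x_{k,t}\sim\pi_{k,t}$ for each $k\ge j$.
2. Toss a fair coin to choose training or testing, and independently draw $k_t\sim q$. Recommend $x_t=x_{k_t,t}$ and observe $r_t$.
3. In a training round, update the incumbent.
4. In a test round, each challenger $(k,M)$ puts $\phi=e_{i_t}\otimes x_{k,t}$ and $\hat f=\langle\hat w_t,x_{k,t}\rangle$, and computes
$$U\leftarrow U+\phi\phi^\top,\qquad u=\operatorname{clip}_{[-1,1]}\Big(\hat f+\frac{q_k}{48}\big(\phi^\top U^{-1}\beta-\hat f\big)\Big).$$
If $k_t=k$, it also updates
$$Z\leftarrow Z+(\hat f-r_t)^2-(u-r_t)^2,\qquad \beta\leftarrow\beta+r_t\phi/q_k .$$
5. If $j<\bar k$ and some score exceeds $200D_j$, move to phase $j+1$.

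A challenger adds its candidate to $U$ even when that candidate is not shown. It also moves only a small step from the incumbent toward its own estimate. That estimate may be much noisier than the incumbent, but a small step gains linearly from its signal and loses only quadratically from its noise.

**Scalability:** Each matrix $V_M$ or $U$ is $M\otimes I_d$ plus a block-diagonal matrix. As observed in [1], a conjugate gradient iteration for such a system costs $O(nd^2+d\cdot\operatorname{nnz}(M))$. A projection needs the $d$ columns of $V_M^{-1}$ that belong to the current user. A round therefore takes $O(|\mathcal M|(d+\log T))$ such solves, compared with two in [1]. It also solves $O(\log T)$ concave programs in $K$ variables, which do not involve the graph. Our analysis assumes exact solutions.

**Regret:** Our main result competes with the best prior in the family.

**Theorem 1.** *Let $\mathcal M$ be any finite family of priors, and suppose Assumptions 1 and 2 hold. Each of the following holds with probability at least $1-\delta$.*

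*(a) Under Assumption 3,*
$$R(T)\le C\log T\,\sqrt{\kappa T\,(D^*+\kappa+\iota)} .$$

*(b) Without Assumption 3, so that users, items and noise may react to the past, the same bound holds with the additional term $CD^*\sqrt T$.*

*Proof sketch.* Let $k^*$ be the first level with $D_{k^*}\ge D^*$. The incumbent's total squared error on recommended items is $O(D^*+\iota)$, and no challenger can gain more than a constant multiple of this. So the algorithm never passes phase $k^*$.

In an earlier phase $j$, let $E$ be the incumbent's squared error on the level-$k^*$ candidates. The challenger with the best prior scores about $q_{k^*}^2(E-CD^*)$. This uses the fact that its design is independent of the test ratings. Since $q_{k^*}^2\asymp D_j/D_{k^*}$, the phase ends before $E$ exceeds $CD_{k^*}$.

An error of this size on the level-$k^*$ candidates costs regret $O(\sqrt{\kappa TD_{k^*}})$, even though they are rarely shown. Appendix A gives the full proof. ∎

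Combining Theorem 1(a) with (2) gives the graph bound.

**Corollary 1.** *Run the algorithm with the default family of any graph. Under Assumptions 1–3, with probability at least $1-\delta$, for every $B>0$ with $B\ge\mathcal E(w^*)$,*
$$R(T)\le C\log^{3/2}(nT/\delta)\,\sqrt{\kappa\,d\,m(B)\,T}.$$

The same algorithm therefore has each of the following guarantees.

- **Useless graph.** The regret is always $\tilde O(d\sqrt{nT})$, a factor $\sqrt n$ below the bound of [1].
- **Perfect graph.** If preferences are constant on each of $c$ connected components, it is $\tilde O(d\sqrt{cT})$.
- **Intermediate graph.** On a path, equally spaced users give $v(\lambda,S)\le n/(\lambda|S|)$ in (1). The regret is then $\tilde O(d\sqrt T+(dT)^{2/3}(nB)^{1/6})$. For $B=1/n$ and fixed $d$ this is $T^{2/3}$, while the untuned rate is $T^{5/6}$.
- **Several graphs.** Taking the union of their default families competes with the best graph. Only $\iota$ changes.

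Part (b) and (1) give $\tilde O(dn\sqrt T)$ under Assumptions 1 and 2 alone. So the rate of [1] is retained in its full generality, without its three technical conditions.

## 5 Lower Bounds

Our first lower bound applies even to algorithms that are told the smoothness.

**Theorem 2.** *Fix any graph and any $B>0$. For every algorithm there is an instance satisfying Assumptions 1–3 and $\mathcal E(w^*)\le B$, with $K=2^d$, on which*
$$\mathbb E R(T)\ge\tfrac1{15}\min\big\{T,\ d\sqrt{m(B)T}\big\}.$$
*With $K=2$, the same holds with the bound $\frac1{15}\min\{T/\sqrt d,\sqrt{d\,m(B)T}\}$.*

*Proof sketch.* At least $m(B)/2$ users can be given arbitrary small preference vectors without exceeding the smoothness budget. Each of them poses a separate linear bandit problem. ∎

Take $\delta=1/T$ in Corollary 1. For $K\ge2^d$, the algorithm is then within $O(\log^{3/2}(nT))$ of the minimax regret on every graph, for all $B$ at once. The same holds for $K=2$ when $T\ge d^2m(B)$.

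The second bound shows that this cannot be extended to adaptively chosen users. It is similar in spirit to the lower bound for switching bandits in [14].

**Theorem 3.** *Let $d=1$ and $K=2$. There is an adaptive rule for choosing users and items with the following property. Any algorithm whose expected regret is at most $n/8$ whenever all users are identical has expected regret at least $T/8$ for some other preferences.*

Consider a connected graph with $n=\lceil T^{2/3}\rceil$. Against an adaptive adversary, pooling gives $\tilde O(\sqrt T)$ for identical users, and separate learning always gives $\tilde O(T^{5/6})$. By Theorem 3, no algorithm achieves both.

## 6 Discussion

For oblivious sequences, not knowing how good the graph is costs only logarithmic factors. Against adaptive sequences the cost is polynomial.

The method is not specific to graphs. The Kronecker form of the priors is used only in Lemma 4. Theorem 1 therefore holds for arbitrary precision matrices, with $\Gamma$ replaced by the largest possible log-determinant ratio. For $n=1$, the precisions $\operatorname{diag}(I_{d'},TI_{d-d'})$ with $d'\le d$ give regret $\tilde O(\sqrt{KT(d_\star+K)})$ in the nested setting of [16], with no distributional or eigenvalue condition on the contexts.

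Our algorithm is not Thompson sampling, its constants are large, and we have not evaluated it empirically. We do not know whether the factor $\log T$ in Theorem 1 is necessary. For $K$ between the two regimes of Theorem 2, elimination methods that know the model [19, 21] can be better by up to $\sqrt\kappa$. Whether that gain is available without tuning remains open.

# Supplementary Material

## A Regret Bound for the Tuning-Free Algorithm

Let $\mathbb E_t$ condition on the past and on $(i_t,\mathcal C_t)$. For a round of phase $j$, define

$$e_{k,t}=\mathbb E_{x\sim\pi_{k,t}}\langle w^*_{i_t}-\hat w_t,x\rangle^2,\qquad \bar e_t=\sum_{k\ge j}q_ke_{k,t}.$$

We use two standard inequalities.

**Inequality 1 (Freedman).** Let $(X_t)$ be adapted to a filtration, with $|X_t|\le4$, and let $0<\eta\le1/4$. Write $\mathbb E'$ for the one-step conditional expectation. With probability at least $1-e^{-\iota}$, for all $t$,
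$$\sum_{s\le t}X_s\le\sum_{s\le t}\mathbb E'X_s+\eta\sum_{s\le t}\mathbb E'X_s^2+\iota/\eta .$$
This follows from $e^y\le1+y+y^2$ for $y\le1$ and Ville's inequality. We also apply it to $-X_t$.

**Inequality 2 ([22, Theorem 6.10]).** If $X$ has independent coordinates in $[0,1]$ and $F$ is convex and 1-Lipschitz, then $\Pr(F(X)>\mathbb EF(X)+\sqrt{2\iota})\le e^{-\iota}$.

Each use of a concentration inequality below excludes an event of probability at most $e^{-\iota}$. There is one use in the main proof, at most $1+2T^2|\mathcal M|$ in Lemma 2, and at most $2T+2$ per phase in Lemma 3. Since $\bar k+1\le T$, the total is at most $6T^2|\mathcal M|$. We work outside these events, whose union has probability at most $\delta$.

**Proof of Theorem 1.** If $D^*>D_{\bar k}$, then $D^*>T$ and both claims follow from $R(T)\le2T$. Otherwise let $k^*$ be the least level with $D_{k^*}\ge D^*$. Then $D_{k^*}\le4(D^*+\kappa+\iota)$.

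We use three lemmas, proved below. Let $\hat\Delta_t$ be the gap $\Delta_t$ computed with $\hat w_t$ in place of $w^*_{i_t}$.

**Lemma 1.** *For every level $k$, we have $\mathbb E_{x\sim\pi_{k,t}}\hat\Delta_t(x)\le\kappa\epsilon_k$. Moreover, every $x\in\mathcal C_t$ satisfies*
$$\Delta_t(x)\le2\hat\Delta_t(x)+2\kappa\epsilon_k+\frac{e_{k,t}}{2\epsilon_k}.$$

**Lemma 2.** *We have $\sum_t\bar e_t\le16D^*+160\iota$, and the algorithm never passes phase $k^*$.*

**Lemma 3.** *Under Assumption 3, the sum of $e_{k^*,t}$ over the rounds of any phase $j<k^*$ is at most $CD_{k^*}$.*

Consider a round of phase $j\le k^*$. We have $q_k\epsilon_k\le\epsilon_j\le\epsilon_{k^*}$ for every $k\ge j$. Hence Lemma 1 gives, for any level $l$ with $j\le l\le k^*$,

$$\mathbb E_t\Delta_t(x_t)\le2(\bar k+2)\kappa\epsilon_{k^*}+\frac{e_{l,t}}{2\epsilon_l}. \tag{3}$$

By the Azuma–Hoeffding inequality, $R(T)\le\sum_t\mathbb E_t\Delta_t(x_t)+\sqrt{2T\iota}$.

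For (a), take $l=k^*$. Lemma 3 bounds the sum of $e_{k^*,t}$ in each phase before $k^*$. In phase $k^*$ we have $q_{k^*}\ge1/2$, so $e_{k^*,t}\le2\bar e_t$ and Lemma 2 applies. Thus $\sum_te_{k^*,t}\le C(\bar k+1)D_{k^*}$. Since
$$\kappa T\epsilon_{k^*}=D_{k^*}/\epsilon_{k^*}=\sqrt{\kappa TD_{k^*}},$$
summing (3) proves (a).

For (b), take $l=j$. The last term of (3) is at most $\bar e_t/\epsilon_0$. By Lemma 2 and $D_0=\kappa+\iota$, its sum is at most
$$(16D^*+160\iota)\sqrt{\kappa T/D_0}\le16D^*\sqrt T+160\sqrt{\kappa TD_0}.$$
This proves (b). ∎

We now prove the three lemmas.

**Proof of Lemma 1.** Write $\pi=\pi_{k,t}$ and $\epsilon=\epsilon_k$, and let $H=\mathbb E_\pi[xx^\top]$ on the span of $\mathcal C_t$. This span has dimension at most $\kappa$. At the maximizer, the derivative of the objective toward the point mass at $x$ is nonpositive. Therefore
$$\mathbb E_\pi\hat\Delta_t+\epsilon\|x\|_{H^{-1}}^2\le\hat\Delta_t(x)+\kappa\epsilon .$$
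Taking $x$ with $\hat\Delta_t(x)=0$ proves the first claim.

Let $h=w_{i_t}^*-\hat w_t$. By Cauchy–Schwarz and the last display, every item satisfies
$$|\langle h,x\rangle|\le\epsilon\|x\|_{H^{-1}}^2+\frac{e_{k,t}}{4\epsilon}\le\hat\Delta_t(x)+\kappa\epsilon+\frac{e_{k,t}}{4\epsilon}.$$
For an optimal item $x^*$, we have $\Delta_t(x)=\hat\Delta_t(x)-\hat\Delta_t(x^*)+\langle h,x^*\rangle-\langle h,x\rangle$. Applying the bound to $x^*$ and to $x$ proves the second claim. ∎

**Proof of Lemma 2.** Let $p\in[-1,1]$ be a prediction for the recommended item, and let $f$ be that item's mean rating. The excess loss is
$$X(p)=(p-r_t)^2-(f-r_t)^2 .$$
It satisfies $|X(p)|\le4$ and $X(p)^2\le16(p-f)^2$, and its mean over the rating is $(p-f)^2$.

Suppose we keep this term only in rounds selected by the phase, the coin and the level, and call the result $X_t$. Inequality 1 with $\eta=1/32$ gives, for all partial sums,

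$$\tfrac12\sum\mathbb E_tX_t-32\iota\ \le\ \sum X_t\ \le\ \tfrac32\sum\mathbb E_tX_t+32\iota, \tag{4}$$

where each side counts as one use of the inequality.

First apply the left side to the incumbent on training rounds. Here $\mathbb E_tX_t=\bar e_t/2$, and Lemma 5 below gives $\sum X_t\le4D^*+8\iota$. Hence $\sum_t\bar e_t\le16D^*+160\iota$.

Next fix a phase $j$ and a challenger $(k,M)$. Its score is $\sum X(\hat f)-\sum X(u)$, summed over the test rounds of the phase with $k_t=k$. By the right side of (4),
$$\sum X(\hat f)\le\tfrac34\sum_t\bar e_t+32\iota\le12D^*+152\iota .$$
By the left side, $\sum X(u)\ge-32\iota$. So every score is at most $12D^*+184\iota$ at all times. In phase $k^*$ this is less than $200D_{k^*}$, so that phase does not end. ∎

**Proof of Lemma 3.** Under Assumption 3, $D^*$ and $k^*$ are deterministic. Let $M$ attain $D^*$, and consider the challenger $(k^*,M)$ in phase $j$. Write $k=k^*$, $q=q_k$ and $\alpha=q/48$.

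*Step 1: independence.* Condition on the history at the start of the phase. Consider the run in which step 5 of the algorithm is disabled from then on. It agrees with the real run through the last round of the phase.

In this run, the incumbent and the candidates do not depend on the levels or ratings of test rounds. Condition further on all coins, all candidates, and the levels and ratings of training rounds. The pairs $(k_t,r_t)$ in test rounds are then independent.

Number the test rounds $s=1,2,\dots$, and restrict all vectors to a fixed initial segment of them. We take a union bound over the at most $T$ segments. Let $\phi_s$, $f_s$ and $\hat f_s$ be the feature vector, the true mean and the incumbent's prediction for the level-$k$ candidate. These are fixed by the conditioning, and so is $g=f-\hat f$. The variables
$$y_s=\mathbf 1\{k_s=k\}\,r_s/q$$
are independent, lie in $[-1/q,1/q]$, have mean $f_s$, and have variance at most $1/q$.

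*Step 2: bias and noise.* The challenger's estimate $\phi_s^\top U^{-1}\beta$ equals $(Ay)_s$, where $A$ is the matrix of Lemma 6 below. This matrix is also fixed by the conditioning. Write
$$Ay=f+b+z,\qquad b=Af-f,\qquad z=A(y-f).$$
Lemma 6 gives $\|b\|^2\le D^*$, $\|A\|_{\rm op}\le3$ and $\|A\|_F^2\le D^*$.

The norm $\|z\|$ has mean at most $\sqrt{D^*/q}$. It is a convex $(6/q)$-Lipschitz function of the variables $(qy_s+1)/2\in[0,1]$. Inequality 2 therefore gives

$$\|z\|^2\le2D^*/q+144\,\iota/q^2. \tag{5}$$

The vector $a=(1-\alpha)g-\alpha b$ is fixed by the conditioning. Hoeffding's inequality for $\langle A^\top a,\,y-f\rangle$ gives

$$-2\langle a,z\rangle\le\frac{6\sqrt{2\iota}}{q}\|a\|\le\tfrac12\|a\|^2+\frac{36\,\iota}{q^2}. \tag{6}$$

*Step 3: the challenger's error.* Before clipping, the vector of prediction errors is $-a+\alpha z$. Clipping can only reduce each error. By convexity, $\|a\|^2\le(1-\alpha)\|g\|^2+\alpha D^*$. Combining these facts with (6),

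$$
\begin{aligned}
\|u-f\|^2&\le\|a\|^2-2\alpha\langle a,z\rangle+\alpha^2\|z\|^2\\
&\le(1-\alpha/2)\|g\|^2+2\alpha D^*+36\alpha\iota/q^2+\alpha^2\|z\|^2 .
\end{aligned}\tag{7}
$$

*Step 4: the score.* The prediction $u_s$ is determined before $(k_s,r_s)$ is drawn. The score increment has absolute value at most 4 and conditional mean $q[g_s^2-(u_s-f_s)^2]$. Its conditional second moment is at most
$$16q(u_s-\hat f_s)^2\le16q\alpha^2(g_s+b_s+z_s)^2 .$$
Inequality 1 with $\eta=1/4$ gives
$$Z\ge q\big(\|g\|^2-\|u-f\|^2\big)-12q\alpha^2\big(\|g\|^2+D^*+\|z\|^2\big)-4\iota .$$
Substitute (7), then use (5) and $12\alpha\le1/4$:

$$
\begin{aligned}
Z&\ge q\alpha\Big[\tfrac14\|g\|^2-\tfrac94D^*-36\iota/q^2-13\alpha\|z\|^2\Big]-4\iota\\
&\ge q\alpha\Big[\tfrac14\|g\|^2-3D^*-75\iota/q^2\Big]-4\iota\\
&\ge\frac{q^2}{192}\big(\|g\|^2-12D^*\big)-6\iota .
\end{aligned}
$$

*Step 5: conclusion.* Apply this to the segment consisting of the test rounds of the real phase. By the stopping rule, $Z\le200D_j+4$ even in the last of these rounds. Also $\iota\le D_j$, and $q\ge2^{j-k-1}$ gives $D_j/q^2\le4D_k$. Hence $\|g\|^2\le CD_k$.

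Finally, return to the original filtration. In each round of the phase, let
$$X_t=\mathbf 1\{t\text{ is a test round}\}\,\langle w_{i_t}^*-\hat w_t,x_{k,t}\rangle^2\in[0,4].$$
Then $\sum X_t=\|g\|^2$ and $\mathbb E_tX_t=e_{k,t}/2$. Inequality 1 with $\eta=1/8$ gives $\sum e_{k,t}\le4\|g\|^2+32\iota\le CD_k$. ∎

It remains to prove the deterministic facts used above. Take any subsequence of rounds and any items $x_s$ in the unit ball, and put

$$\phi_s=e_{i_s}\otimes x_s,\qquad U_s=M\otimes I_d+\sum_{s'\le s}\phi_{s'}\phi_{s'}^\top,\qquad \ell_s=\phi_s^\top U_s^{-1}\phi_s\in[0,1).$$

**Lemma 4.** $\sum_s\ell_s\le\Gamma(M)$.

*Proof.* We have $\ell_s=1-\det U_{s-1}/\det U_s\le\log(\det U_s/\det U_{s-1})$. So the sum is at most $\log\det U_{\rm final}-\log\det U_0$.

Conjugating $U_{\rm final}$ by $I_n\otimes O$, with $O$ orthogonal, preserves its determinant. Its average over uniformly random $O$ is at most $(M+N/d)\otimes I_d$ in the semidefinite order. Concavity and monotonicity of $\log\det$ complete the proof. ∎

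**Lemma 5.** *The incumbent's total excess loss over any initial segment of the training rounds is at most $4D^*+8\log|\mathcal M|$.*

*Proof.* Fix $M$ and a training round. Write $v,V$ for the state before the update and $v^+,V^+$ for the state after it. Let $\rho=r_t-\langle\bar v,\phi\rangle$, $\gamma=\langle w^*-\bar v,\phi\rangle$ and $\ell=\phi^\top(V^+)^{-1}\phi$. Expanding the update gives
$$\|v^+-w^*\|_{V^+}^2=\|\bar v-w^*\|_V^2-\big[\rho^2-(\rho-\gamma)^2\big]+\rho^2\ell .$$
The bracket is the excess loss of this predictor. We have $|\rho|\le2$, and projection does not increase the distance to $w^*$. Telescoping and Lemma 4 bound the total excess loss by $\|w^*\|_{M\otimes I_d}^2+4\Gamma(M)$.

The function $p\mapsto e^{-(p-r)^2/8}$ is concave on $[-1,1]$ for $|r|\le1$. So the exponentially weighted average loses at most $8\log|\mathcal M|$ more than the best predictor [23, Theorem 3.2]. ∎

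**Lemma 6.** *Let $A_{ss'}=\phi_s^\top U_s^{-1}\phi_{s'}$ for $s'<s$, and $A_{ss'}=0$ otherwise. Let $f_s=\langle w^*,\phi_s\rangle$. Then*
$$\|A\|_{\rm op}\le3,\qquad \|A\|_F^2\le\Gamma(M),\qquad \|Af-f\|^2\le\|w^*\|_{M\otimes I_d}^2+\Gamma(M).$$

*Proof.* The map $y\mapsto Ay$ is the Vovk–Azoury–Warmuth forecaster [23, Section 11.8], and we recall its loss bound. For any real vector $y$, let $\beta_s=\sum_{s'\le s}y_{s'}\phi_{s'}$ and
$$P_s=\min_w\Big\{\|w\|^2_{M\otimes I_d}+\sum_{s'\le s}(y_{s'}-\langle w,\phi_{s'}\rangle)^2\Big\}=\sum_{s'\le s}y_{s'}^2-\beta_s^\top U_s^{-1}\beta_s .$$
By the Sherman–Morrison formula, $U_{s-1}^{-1}-U_s^{-1}\succeq U_s^{-1}\phi_s\phi_s^\top U_s^{-1}$. Hence
$$P_s-P_{s-1}\ge(y_s-(Ay)_s)^2-\ell_sy_s^2 .$$
Summing gives $\|y-Ay\|^2\le P_{\rm final}+\sum_s\ell_sy_s^2$.

Taking $w=0$ shows that $\|y-Ay\|^2\le2\|y\|^2$, so $\|A\|_{\rm op}\le1+\sqrt2$. Taking $y=f$ and $w=w^*$ gives the third claim, by $|f_s|\le1$ and Lemma 4. Finally, row $s$ of $A$ has squared norm at most $\phi_s^\top U_s^{-1}U_sU_s^{-1}\phi_s=\ell_s$, which gives the second claim. ∎

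## B Complexity of the Default Family

We prove (1). For positive semidefinite $P$ and $Q$, concavity gives

$$\log\det(I+P+Q)\le\log\det(I+P)+\operatorname{Tr}Q. \tag{8}$$

We first show that, for every $\lambda\ge0$,

$$D^*\le\Gamma(M_\lambda)+2\lambda\mathcal E(w^*)+5. \tag{9}$$

Note that $\|w^*\|^2_{M_\lambda\otimes I_d}\le\lambda\mathcal E(w^*)+1$ and $\mathcal E(w^*)\le2n^2$. If $\lambda$ is at most the largest grid value $\lambda_{\max}$, round it up to a grid value $\lambda'\le2\max\{\lambda,n^{-2}\}$. This does not increase $\Gamma$, and (9) follows.

Otherwise use $\lambda_{\max}\ge n^2T$. Every nonzero eigenvalue of $L$ is at least $n^{-2}$. Indeed, a unit vector supported on a component and summing to zero has two entries differing by at least $n^{-1/2}$, and these are joined by a path with fewer than $n$ edges. Hence $M_{\lambda_{\max}}^{-1}\preceq M_\lambda^{-1}+I/T$. By (8), $\Gamma(M_{\lambda_{\max}})\le\Gamma(M_\lambda)+1$, and (9) follows again.

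Now write $M_\lambda^{-1}=\Sigma_1+\Sigma_2$, where $\Sigma_2$ is the conditional covariance given the coordinates in $S$. The matrix $\Sigma_1$ has rank at most $|S|$ and satisfies $0\preceq\Sigma_1\preceq nI$. The diagonal of $\Sigma_2$ is at most $v(\lambda,S)$. Applying (8) to the matrices $N^{1/2}\Sigma_1N^{1/2}/d$ and $N^{1/2}\Sigma_2N^{1/2}/d$ gives
$$\Gamma(M_\lambda)\le d|S|\log(1+nT)+T\,v(\lambda,S).$$
Together with (9), this proves (1). ∎

## C Proofs of the Lower Bounds

**Proof of Theorem 2.** Let $m=\max\{1,m(B)-1\}$, so that $m\ge m(B)/2$. Put $\epsilon=\frac15\min\{1,d\sqrt{m/T}\}$.

*Step 1: a set of unconstrained users.* We find a set $S$ of $m$ users with the following property. Any vectors $(w_s)_{s\in S}$ of norm at most $\epsilon$ extend to a profile $w$ with all norms at most 1 and $\mathcal E(w)\le B$.

If $m(B)=1$, take any user and extend by a constant. Otherwise take $S=S_m$, $\lambda=\lambda_m$ and $\Sigma=M_\lambda^{-1}$. By the minimality of $m(B)$, we have $v:=v(\lambda,S)>dm/T$.

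Let $Q=(\Sigma_{SS})^{-1}$. We use the standard exchange argument for maximum-volume subsets. Replacing $s\in S$ by $i\notin S$ cannot increase the principal minor. Therefore, under $\mathcal N(0,\Sigma)$,
$$1/Q_{ss}=\operatorname{Var}(s\mid S\setminus s)\ge\operatorname{Var}(i\mid S\setminus s)\ge\operatorname{Var}(i\mid S).$$
Maximizing over $i$ gives $Q_{ss}\le1/v$.

The matrix $Q$ is the Schur complement of $M_\lambda$ onto $S$. Its off-diagonal entries are nonpositive, because eliminating one vertex at a time preserves this property. So for every $y\in\mathbb R^S$,
$$y^\top Qy\le2\sum_sQ_{ss}y_s^2-|y|^\top Q|y|\le2\|y\|^2/v .$$
Also, $y^\top Qy$ is the least value of $h^\top M_\lambda h$ over extensions $h$ of $y$. Extending each of the $d$ coordinates optimally gives
$$\mathcal E(w)\le\frac{2m\epsilon^2}{\lambda v}\le\frac{2\epsilon^2TB}{d^2m}\le B .$$
Finally, project every $w_i$ onto the unit ball. This fixes the vectors on $S$ and does not increase $\mathcal E$.

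*Step 2: independent bandits.* We use a hypercube argument, as in [24]. Draw the $w_s^*$, $s\in S$, independently and uniformly from $\{\pm\epsilon/\sqrt d\}^d$, and extend them by Step 1. Serve the users of $S$ cyclically, with item set $\{\pm1/\sqrt d\}^d$ and ratings in $\{\pm1\}$.

Two such rating distributions with means $\mu,\mu'\in[-1/2,1/2]$ have Kullback–Leibler divergence at most $\frac43(\mu-\mu')^2$. Flipping one coordinate of one $w_s^*$ changes the mean by $2\epsilon/d$ in at most $\lceil T/m\rceil$ rounds, and changes nothing in the other rounds. The divergence between the two transcripts is thus at most
$$\frac{16}{3}\Big\lceil\frac Tm\Big\rceil\frac{\epsilon^2}{d^2}\le\frac{16}{3}\cdot\frac{2}{25}<\frac12 .$$

By Pinsker's inequality, each coordinate of each recommendation has the wrong sign with probability at least $1/4$. A wrong sign costs $2\epsilon/d$. The regret averaged over $w^*$ is therefore at least $\epsilon T/2$, and some $w^*$ attains this. Since $m\ge m(B)/2$, the first claim follows.

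For $K=2$, cycle through the $md$ pairs $(s,l)$ and offer user $s$ the items $\pm e_l$. A flip now changes the mean by $2\epsilon/\sqrt d$ in at most $\lceil T/(md)\rceil$ rounds, so the same divergence bound holds. The average regret is at least $\epsilon T/(2\sqrt d)$, which gives the second claim. ∎

**Proof of Theorem 3.** Ratings lie in $\{\pm1\}$, and the items are the scalars $0$ and $1$. The adversary presents user 1 until item 1 is recommended, then user 2 until item 1 is recommended again, and so on. After $n$ such recommendations it offers only item 0.

Compare two environments. In the first, $w_i^*=-1/4$ for all $i$. In the second, the $w_i^*$ are independent and uniform on $\{1/2,-1\}$. Each user rates item 1 at most once, and that rating has mean $-1/4$ in both environments. So the transcripts have the same distribution.

Let $Y$ be the number of times item 1 is recommended. The expected regret in the first environment is $\mathbb EY/4\le n/8$, so $\Pr(Y=n)\le1/2$. Hence each round offers both items with probability at least $1/2$.

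In such a round of the second environment, the current user's preference is independent of the past and of the learner's choice. Item 0 then has expected regret $1/4$, and item 1 has expected regret $1/2$. The average regret is at least $T/8$, so some fixed preferences attain this. ∎
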